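\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[algoruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\ex}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Akhiezer iteration off the real axis: existence and obstructions}
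\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the Akhiezer iteration from real intervals to finite disjoint unions $K\subset\C$ of analytic arcs and piecewise analytic Jordan domains with convex corners. The iteration is driven by a recurrence for two vectors and uses one matrix-vector product per step and no inner products. At every step, its residual polynomial is minimax on $K$ up to a factor that does not depend on the step. The recurrence amplifies perturbations by a bounded factor, apart from fixed algebraic singularities at endpoints and corners. We then prove a converse for recurrences with this stability property and the optimal rate, with any finite number of vectors and arbitrary step-dependent coefficients. Wherever $\partial K$ has a H\"older continuous tangent, it must be analytic, with finitely many exceptional points, and a piecewise analytic domain cannot have a reentrant corner. In particular, a polygon carries such a recurrence if and only if it is convex.
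\end{abstract}

\maketitle

\section{Introduction}

Suppose that the spectrum of $\bA$ is known to lie in a compact set $K\subset\C$ and that $z\notin K$. A polynomial iteration for $(\bA-z\bI)\bx=\bb$ has residuals $r_n(\bA)\bb$ with $r_n(z)=1$, and its natural benchmark is
\[
E_n(z)=\min\Big\{\max_{x\in K}|r(x)|~:~\deg r\le n,\ r(z)=1\Big\}.
\]
When $K$ is an interval, the Chebyshev iteration meets this benchmark up to a constant at every step, using a stable three-term recurrence and no inner products. Building on work of Saad \cite{Saad}, Ballew and Trogdon \cite{BT} introduced the Akhiezer iteration, which plays the same role for a union of real intervals. It sums an expansion of $1/(x-z)$ in orthogonal polynomials, so one recurrence serves all shifts $z$ and, through contour integrals, matrix functions as well.

For nonreal spectra, Manteuffel \cite{Manteuffel} fits the Chebyshev iteration to an optimal ellipse. A counterpart for spectra with several components is posed as an open problem in \cite[Section 7]{BT} and \cite[Section 6]{BTW}, in the form of a search for the best intervals. However, no choice of intervals attains the optimal rate on $K$ unless $K$ is a sublevel set of their Green's function (see Section~\ref{s:examples}). We therefore take up the question behind that problem. \emph{Which sets in the plane have a stable short recurrence of their own that is optimal at every step?}

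We first show that such a recurrence exists for every finite disjoint union of analytic arcs and piecewise analytic Jordan domains with convex corners. This covers any configuration of disjoint segments, ellipses, rectangles and half-discs. The resulting method is Algorithm~\ref{alg}. Its residual polynomials are within a factor of $E_n(z)$ that depends on $K$ and $z$ but not on $n$. The recurrence involves two vectors, regardless of the number of components, and only one if there are no arcs.

\begin{algorithm}
\caption{Akhiezer iteration on $K$ to approximate $(\bA-z\bI)^{-1}\bb$}\label{alg}
\textbf{Input:} $\bA$, $\bb$, the coefficients in \eqref{eq:form}, and $p_0,q_0,\phi_0,S_n$ from Section~\ref{s:iteration}.\\
Set $\bp_0=p_0(\bA)\bb$, $\bq_0=q_0(\bA)\bb$, $\bx_0=\phi_0(\bA;z)\bb$.\\
\For{$n=0,1,\ldots$}{
Set $\bx_{n+1}=\bx_n+S_n(z)\bp_n$.\\
Set $\bp_{n+1}=c_n\bA\bp_n+a_n\bp_n+b_n\bq_n$.\\
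Set $\bq_{n+1}=b_n'\bp_n+a_n'\bq_n$.
}
\end{algorithm}

We then show that the geometric assumptions reflect real obstructions. Consider any recurrence with finitely many vectors and arbitrary step-dependent coefficients that is stable and optimal in the sense of Definition~\ref{d:akh}. We prove that $\partial K$ must be analytic wherever it has a H\"older continuous tangent, except at finitely many points, and that a piecewise analytic domain cannot have a reentrant corner. So one vector is enough for a rectangle, while for an L-shaped polygon, or a smooth but nowhere analytic arc, no finite number is enough. This can be viewed as an inner product-free counterpart of the Faber--Manteuffel theorem \cite{FM} and of the results on finite recurrences for planar orthogonal polynomials \cite{PS}. There, orthogonality leaves essentially only lines and ellipses.

Earlier methods for complex spectra have some of these properties. Faber and Faber--Walsh polynomials are minimax up to a constant on large classes of sets \cite{Eiermann,Beckermann,SL,Walsh}, but in general their recurrences involve all previous vectors. Stationary short recurrences \cite{Gutknecht} are tied to rational conformal maps, and other sets must be approximated; see \cite{Yarotsky} for a recent treatment of a corner. Richardson's iteration with Fej\'er or Leja nodes attains the optimal rate in the $n$th root sense \cite{OS,FR,Reichel}. With nodes on $\partial K$, though, it loses an unbounded factor even for a disc, by the solution of a problem of Erd\H{o}s \cite{Wagner,Beck}.

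The closest work that we know of concerns multipoint Pad\'e approximation. Baratchart and Yattselev \cite{BY} proved that, under a mild regularity assumption, an arc is symmetric with respect to some scheme of interpolation points exactly when it is analytic; see \cite{Yattselev} for several arcs. We share with them the idea of adapting auxiliary points to the contour. Here the points must form a single sequence, cost one matrix-vector product each, and give uniform bounds for all blocks of steps. Our converse assumes no interpolation or orthogonality structure. Other borrowed ideas are credited where they are used.

Section~\ref{s:setup} defines the class of recurrences. Section~\ref{s:construct} constructs them, and Section~\ref{s:iteration} derives the iteration and its error bounds. Section~\ref{s:converse} contains the converse. Examples and open questions follow in Sections~\ref{s:examples} and~\ref{s:discuss}, and two technical lemmas are proved in the appendices.

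\section{Green's functions and short recurrences}\label{s:setup}

\subsection{Sets and Green's functions}
Throughout, $K$ is a finite union of disjoint Jordan arcs and closed Jordan domains, and $\Omega=(\C\cup\{\infty\})\setminus K$. We write $g$ for the Green's function of $\Omega$ with pole at infinity, extended by zero to $K$. This is $\re\mathfrak g$ in the notation of \cite{BT}. For a scalar or matrix polynomial $p$, the Bernstein--Walsh inequality \cite{Ransford} reads
\begin{equation}\label{eq:BW}
\|p(z)\|\le\ex^{g(z)\deg p}\max_{K}\|p\|.
\end{equation}
In particular, $E_n(z)\ge\ex^{-ng(z)}$. Matrix norms are spectral norms. The positive constants $C,c$ may change from line to line and never depend on step numbers.

An \emph{analytic arc} is the image of $[-1,1]$ under a map that is holomorphic and injective in a neighborhood of it. A Jordan domain is \emph{piecewise analytic} if its boundary is locally an analytic arc except at finitely many \emph{corners}. At a corner, two analytic arcs meet with an interior angle in $(0,\pi)$ or in $(\pi,2\pi)$, and the corner is called \emph{convex} or \emph{reentrant} accordingly.

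\begin{definition}
The set $K$ is \emph{admissible} if its arcs are analytic and its domains are piecewise analytic with no reentrant corners.
\end{definition}

\subsection{Short recurrences}
Suppose that a method stores $m$ vectors. In each step it multiplies one linear combination of them by $\bA$ and then forms $m$ new linear combinations. Such a step is described by an $m\times m$ matrix
\[
M_n(x)=B_n+xC_n,\qquad \operatorname{rank}C_n\le1.
\]
For $0\le k\le n$, set $T_{n,k}=M_{n-1}\cdots M_k$, with $T_{k,k}=I$.

\begin{definition}\label{d:akh}
The sequence $(M_n)$ is an \emph{Akhiezer recurrence} on $K$ if there is a nonzero polynomial $Q$, with all of its zeros on $\partial K$, such that
\begin{equation}\label{eq:stable}
|Q(x)|\,\|T_{n,k}(x)\|\le1,\qquad x\in K,\quad 0\le k\le n,
\end{equation}
and if, for some $z_0\in\C\setminus K$ and $c>0$,
\begin{equation}\label{eq:growth}
\|T_{n,0}(z_0)\|\ge c\,\ex^{ng(z_0)},\qquad n\ge0.
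\end{equation}
\end{definition}

Condition \eqref{eq:stable} is a stability condition, since a perturbation made at step $k$ reaches step $n$ through $T_{n,k}(\bA)$. Condition \eqref{eq:growth} asks for the largest growth that \eqref{eq:BW} then permits. The factor $Q$ is needed already for the Chebyshev recurrence on $[-1,1]$, where $T_{n,k}(\pm1)$ grows linearly and $Q$ can be taken to be a multiple of $1-x^2$.

\section{Construction of the recurrence}\label{s:construct}

\begin{theorem}\label{t:exist}
Every admissible set $K$ has an Akhiezer recurrence for which $Q$ vanishes only at the corners and at the endpoints of the arcs, and \eqref{eq:growth} holds at every $z_0\in\C\setminus K$. If $K$ has no arcs, then $m=1$ and $M_n(x)=c_nx+a_n$. Otherwise, $m=2$ and
\begin{equation}\label{eq:form}
M_n(x)=\begin{pmatrix}c_nx+a_n&b_n\\ b_n'&a_n'\end{pmatrix}.
\end{equation}
\end{theorem}

The proof occupies this section. In effect, we run Richardson's iteration on a Riemann surface, where there is room for nodes behind the boundary of $\Omega$.

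\subsection{The surface and the continuation of the Green's function}
If $K$ has no arcs, let $\cR$ be the Riemann sphere and put $m=1$, $\gamma=0$, $y=1$. If it has $\gamma+1$ arcs, put $m=2$ and let $\cR$ be the surface of genus $\gamma$ given by
\[
y^2=\prod_e(x-e),
\]
where $e$ runs over the endpoints. We glue its two sheets along the arcs. The points over infinity are $\infty_1,\ldots,\infty_m$, and we identify $\Omega$, the domains and their corners with subsets of the first sheet.

As in \cite{Widom}, this opens each arc into a closed analytic curve. Indeed, if $\psi$ parametrizes the arc, then $w\mapsto\psi((w+w^{-1})/2)$ lifts to a conformal embedding in $\cR$ of an annulus about $|w|=1$. Let $X\subset\cR$ be the compact set consisting of $\overline\Omega$ and all points over $\partial K$.

\begin{lemma}\label{l:V}
There is a continuous subharmonic function $V$ on $\cR\setminus\{\infty_1\}$ with $V=g$ in $\Omega$ and $V\le0$ elsewhere, whose Riesz measure $\sigma=\Delta V/2\pi$ has the following properties. It is a probability measure carried by finitely many simple arcs that meet only at their ends, avoid the points over infinity, and touch $X$ only at the corners. The parametrization $\alpha(t)$ of each arc by $\sigma$-mass is analytic on its closed parameter interval, except at a corner $v=\alpha(0)$. There, for some $\beta\in(1,2)$,
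\begin{equation}\label{eq:corner}
\alpha(t)-v\sim at^\beta,\qquad \alpha'(t)=O(t^{\beta-1}),\qquad\alpha''(t)=O(t^{\beta-2}),
\end{equation}
where $a\neq0$ points along the interior bisector.
\end{lemma}

\begin{proof}
Away from the corners, $g$ continues harmonically across $\partial\Omega\subset\cR$ by reflection. Close to the boundary, the continuation has nonzero gradient and is negative outside $\overline\Omega$.

At a corner we take the larger of two reflections, as is done for electrostatic skeletons in \cite{LT,ELR}. Put the corner at $0$, with interior angle $\theta<\pi$ and bisector along the positive axis, and let $\kappa=\pi/(2\pi-\theta)$. Locally, $g=\imag\chi$, where $\chi$ maps the corner of $\Omega$ conformally onto a neighborhood of $0$ in the upper half plane. By \cite{Lehman}, $\chi(x)\sim c(x\ex^{-\im\theta/2})^\kappa$ with $c>0$. This relation may be differentiated, and it persists under reflection across the sides. The continuations of $\chi$ into $K$ across the upper and lower sides therefore satisfy
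\[
\chi_1\sim c\,\ex^{-\im\kappa\theta/2}x^\kappa,\qquad
\chi_2\sim-c\,\ex^{\im\kappa\theta/2}x^\kappa,\qquad
\zeta:=\frac{\chi_1-\chi_2}{2\pi}\sim\frac c\pi\cos(\kappa\theta/2)\,x^\kappa .
\]
Both $g_i=\imag\chi_i$ are negative in the interior of $K$ near $0$, because the reflected points lie in $\Omega$. Since $\kappa\theta<\pi$, the function $\zeta$ is univalent there. Hence $\{g_1=g_2\}$ is the single arc $\alpha(t)=\zeta^{-1}(t)$, $t\ge0$, which satisfies \eqref{eq:corner} with $\beta=1/\kappa$. Between this arc and either side, $\max(g_1,g_2)$ is the reflection across that side. Its Riesz measure is $|\df\zeta|=\df t$ on the arc, and it decreases strictly along the arc.

We have now extended $g$ to a continuous subharmonic function $V_0$ in a neighborhood of $\partial\Omega$, negative outside $\overline\Omega$. The corners are removable and carry no mass, since $V_0$ is bounded. For small $\epsilon>0$, let $V=\max(V_0,-\epsilon)$ in a slightly smaller neighborhood and $V=-\epsilon$ on the rest of $\cR\setminus\Omega$. Then $\sigma$ is carried by initial pieces of the corner arcs and by the level set $V_0=-\epsilon$. The latter is a finite union of analytic arcs, on which $\sigma$ has a positive analytic density. The total mass is one because $\cR$ is compact and $V=\log|x|+O(1)$ at $\infty_1$.
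\end{proof}

\subsection{The nodes}
Let $G(P,R)$ be the symmetric Green's kernel of the Laplacian for a smooth conformal metric on $\cR$. It is bounded above and smooth off the diagonal, and in a local coordinate it equals $\log|P-R|$ plus a smooth function. We extend it linearly to divisors in the second argument. A meromorphic function $f$ with divisor $(f)$ then satisfies $\log|f|=G(\cdot,(f))+\text{const}$. Likewise,
\[
V=\int G(\cdot,R)\,\df\sigma(R)-G(\cdot,\infty_1)+v_0
\]
for a real constant $v_0$. Given nodes $\alpha_0,\alpha_1,\ldots$, put
\[
U_n=\sum_{k<n}\big(G(\cdot,\alpha_k-\infty_1)+v_0\big).
\]
Let $\delta(P)$ be the smaller of $1$ and the distance from $P$ to the corners.

\begin{lemma}\label{l:nodes}
For every $L$, there are nodes $\alpha_k\in\operatorname{supp}\sigma$ such that any $L$ consecutive nodes are at mutual distance at least $c$, and, for some integer $s$,
\begin{equation}\label{eq:disc}
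|U_n(P)-nV(P)|\le C+s\log\frac1{\delta(P)},\qquad P\in X,\quad n\ge0.
\end{equation}
A bound of this form survives any permutation of the nodes within consecutive blocks of bounded length.
\end{lemma}

\begin{proof}
Concatenate the parametrizations in Lemma~\ref{l:V} into a piecewise continuous map $\alpha$ on $[0,1]$ that sends Lebesgue measure to $\sigma$. After reversing the first arc if necessary, we have $\alpha(0)\ne\alpha(1)$. Fix a large integer $N$. Cut $[0,1/N]$ into closed intervals $I$ such that each $I+j/N$ parametrizes part of a single arc, and use one-sided limits of $\alpha$ at their ends.

Choose $t_0,t_1,\ldots\in[0,1/N]$ as follows. Visit the intervals so that $iN|I|+O(1)$ of the first $i$ visits are to $I$. Such a schedule, familiar from \cite{Walsh}, is obtained by merging the progressions $k/|I|$, $k\ge1$, in increasing order. On successive visits to $I$, use the points of Lemma~\ref{l:quad}, scaled to $I$. The nodes are
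\[
\alpha_{iN+j}=\alpha(t_i+j/N),\qquad 0\le j<N.
\]

Consider two nodes fewer than $L$ places apart. If they have the same $i$, their parameters differ by at least $1/N$ and at most $L/N$. If not, their parameters lie within $L/N$ of $1$ and of $0$. For large $N$, such points are distinct in both cases, since the arcs are simple and meet only at their ends. Compactness gives a uniform separation.

Next, $U_n(P)-nV(P)$ is the sum of $\varphi(t)=G(P,\alpha(t))$ over the first $n$ parameters, minus $n\int_0^1\varphi$. By Lemma~\ref{l:quad} and the choice of schedule, its modulus is at most
\[
C\sup|\varphi|+C\sum_{I,j}\int_{I+j/N}\dist\big(t,\partial(I+j/N)\big)\,|\varphi''(t)|\,\df t.
\]
An arc that does not end at a corner has positive distance from $X$ and contributes $O(1)$. On an arc from a corner, measure $t$ from that corner. By \eqref{eq:corner}, $\dist(P,\alpha(t))\ge c(\delta+t^\beta)$ for $P\in X$, where $\delta=\delta(P)$. Thus
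\[
|\varphi(t)|\le C+\log\frac1\delta,\qquad t|\varphi''(t)|\le \frac{Ct^{\beta-1}}{\delta+t^\beta},
\]
and integration gives \eqref{eq:disc}. A permutation within bounded blocks changes each partial sum by at most $C\sup|\varphi|$.
\end{proof}

\subsection{Avoiding breakdown}
We use standard facts on divisors from \cite{FK}. Let $\mathcal L(D)$ be the space of meromorphic functions with $(f)\ge-D$. In the compact torus of divisor classes of degree $\gamma-1$, let $\Theta$ be the closed set of effective classes, which is empty if $\gamma=0$. Put
\[
D_0=\gamma\infty_m-\infty_1,\qquad D_n=D_0+n\infty_1-\sum_{k<n}\alpha_k .
\]
On a hyperelliptic surface of genus $\gamma$, a meromorphic function of degree at most $\gamma$ is a rational function of $x$. It follows that $D_0\notin\Theta$. The recurrence would break down if some $D_n$ lay in $\Theta$. On real intervals, positivity of the orthogonality measure rules out breakdown. In the plane we reorder the nodes instead.

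\begin{lemma}\label{l:theta}
Let $\gamma\ge1$ and take $L=2\gamma$ in Lemma~\ref{l:nodes}. After a permutation of the nodes within consecutive blocks of length at most $2\gamma$, the classes of the $D_n$ stay a positive distance from $\Theta$.
\end{lemma}

\begin{proof}
For a divisor $D$ of degree $\gamma-1$ and points $R_j\in\operatorname{supp}\sigma$, write $D^{(j)}=D+j\infty_1-R_1-\cdots-R_j$.

First, $D^{(0)},\ldots,D^{(2\gamma-1)}$ cannot all lie in $\Theta$. Suppose that they are equivalent to effective divisors $Z_j$. Then $Z_j+R_j-Z_{j-1}-\infty_1$ is the divisor of a function of degree at most $\gamma$, hence of a rational function of $x$. The same is true of the sum
\[
Z_{2\gamma-1}-Z_0+\sum_jR_j-(2\gamma-1)\infty_1 ,
\]
which must therefore have equal multiplicities at $\infty_1$ and $\infty_2$. But the first is at most $-\gamma$ and the second is at least $1-\gamma$.

By compactness, there is $\eta>0$ such that among any $2\gamma$ consecutive indices $n$, one has $\dist(D_n,\Theta)\ge\eta$. Decrease $\eta$ so that $n=0$ qualifies, and cut the sequence into blocks at these indices.

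Second, suppose that $D^{(0)},D^{(N)}\notin\Theta$ and that $R_1,\ldots,R_N$ are distinct. We claim that the $R_j$ can be ordered so that no $D^{(j)}$ lies in $\Theta$. By the Riemann--Roch theorem, $\dim\mathcal L(D+j\infty_1)=j$. Each $R_j$ imposes one linear condition on $\mathcal L(D+N\infty_1)$, and these $N$ conditions have only the trivial common solution. Hence some $N-1$ of them have only the trivial solution in the hyperplane $\mathcal L(D+(N-1)\infty_1)$. Put the omitted point last and use induction.

It follows that the maximum over all orderings of $\min_j\dist(D^{(j)},\Theta)$ is positive. It is also continuous on the compact set of configurations with $N\le2\gamma$, with the separation of Lemma~\ref{l:nodes}, and with both end classes at distance at least $\eta$ from $\Theta$. It is therefore bounded below.
\end{proof}

\subsection{The recurrence}
The passage from divisors to a difference equation follows the classical Baker--Akhiezer construction; compare \cite{vMM}.

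\begin{proof}[Proof of Theorem~\ref{t:exist}]
Every divisor of degree $\gamma$ is equivalent to an effective one. So for $1\le i\le m$ there are meromorphic functions $f_{n,i}$ and differentials $\eta_{n,i}$ with
\[
(f_{n,i})=Z_{n,i}-D_n-\infty_i,\qquad(\eta_{n,i})=Z'_{n,i}+D_n-\infty_i,
\]
where $Z_{n,i}$ and $Z'_{n,i}$ are effective of degree $\gamma$. These two divisors avoid a fixed neighborhood of $\infty_i$. Otherwise, the classes of the $D_n$ would accumulate at a class $D$ such that either $D$ or the canonical class minus $D$ is effective. By the Riemann--Roch theorem, both alternatives give $D\in\Theta$, contrary to Lemma~\ref{l:theta}.

Scale $f_{n,i}$ and then $\eta_{n,i}$ so that
\[
\log|f_{n,i}|=U_n+G(\cdot,Z_{n,i}-D_0-\infty_i),\qquad \frac{f_{n,i}\eta_{n,i}}{\df x}(\infty_i)=1.
\]
The function $\log|f_{n,i}\eta_{n,i}/\df x|$ differs from $G(\cdot,Z_{n,i}+Z'_{n,i}-2\infty_i-(\df x))$ by a constant. Evaluation at $\infty_i$ shows that this constant is bounded in $n$. Since $G$ is bounded above and $\df x$ has the same finite zeros as $y$, we obtain
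\begin{equation}\label{eq:fbounds}
|f_{n,i}|\le C\ex^{U_n},\qquad\Big|\frac{\eta_{n,i}}{\df x}\Big|\le\frac{C\ex^{-U_n}}{|y|}
\end{equation}
over any bounded part of the $x$-plane.

Let $P_1,\ldots,P_m$ be the points over $x$, and define
\[
F_n(x)=\big(f_{n,i}(P_l)\big)_{i,l},\qquad H_n(x)=\Big(\frac{\eta_{n,j}}{\df x}(P_l)\Big)_{l,j}.
\]
For $n\ge k$, the differential $f_{n,i}\eta_{k,j}$ has divisor at least $-(n-k)\infty_1-\infty_i-\infty_j$. Its sum over the sheets, $(F_nH_k)_{ij}\,\df x$, is thus holomorphic on $\C$, and $(F_nH_k)_{ij}$ is a polynomial. A pole of order $o$ over infinity contributes $O(x^{o-2})$ to this polynomial.

For $n=k$, this and the normalization give $F_nH_n=I$, and hence also $H_nF_n=I$. For $n=k+1$, the $(1,1)$ entry has degree at most one and the other entries are constant. Therefore
\[
M_n:=F_{n+1}H_n
\]
has the stated form, and $T_{n,k}=F_nH_k$.

Let $Q_0(x)=\prod_v(x-v)^s$, the product over the corners. Over $\partial K$ we have $V\le0$, so \eqref{eq:disc} and \eqref{eq:fbounds} give
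\[
\|T_{n,k}(x)\|\le\frac C{|y|}\sum_l\ex^{U_n(P_l)-U_k(P_l)}\le\frac{C}{|y|\,|Q_0(x)|^2},\qquad x\in\partial K.
\]
By the maximum principle, \eqref{eq:stable} holds with $Q$ a small multiple of $y^2Q_0^2$.

For $z\in\C\setminus K$, let $h_n(z)$ be the row of $H_n(z)$ that belongs to the first sheet. It is analytic, and it is nonzero because $H_nF_n=I$. For bounded $z$,
\begin{equation}\label{eq:h}
h_{n+1}(z)M_n(z)=h_n(z),\qquad\|h_n(z)\|\le\frac{C\ex^{-ng(z)}}{|y(z)|\,|Q_0(z)|}.
\end{equation}
Hence $\|T_{n,0}(z)\|\ge\|h_0(z)\|/\|h_n(z)\|$, which gives \eqref{eq:growth}.
\end{proof}

\section{The iteration and matrix function evaluation}\label{s:iteration}

\subsection{Shifted linear systems}
Define
\[
\begin{pmatrix}p_n(x)\\q_n(x)\end{pmatrix}=Q_0(x)F_n(x)\begin{pmatrix}1\\1\end{pmatrix},\qquad
r_n(x;z)=\frac{h_n(z)}{Q_0(z)}\begin{pmatrix}p_n(x)\\q_n(x)\end{pmatrix},
\]
omitting the second components when $m=1$. The $f_{n,i}$ have poles only over infinity, so $p_n$ and $q_n$ are polynomials. They obey the recurrence with matrices $M_n$, and thus have degree at most $n+n_0$, where $n_0=\max(\deg p_0,\deg q_0)$.

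The identity $H_nF_n=I$ gives $r_n(z;z)=1$, so
\[
\phi_n(x;z)=\frac{1-r_n(x;z)}{x-z}
\]
is a polynomial in $x$. Let $h_{n,1}$ be the first entry of $h_n$. By \eqref{eq:h} and the form of $M_n(x)-M_n(z)$,
\begin{equation}\label{eq:series}
\phi_{n+1}(x;z)=\phi_n(x;z)+S_n(z)p_n(x),\qquad S_n(z)=-\frac{c_nh_{n+1,1}(z)}{Q_0(z)}.
\end{equation}
Algorithm~\ref{alg} therefore computes $\bx_n=\phi_n(\bA;z)\bb$, and its residual is $r_n(\bA;z)\bb$. The functions $S_n$ take the place of the Stieltjes transforms in \cite{BT}.

\begin{theorem}\label{t:iter}
Let $K$ be admissible and $R>0$. There are constants $C,C'$ such that for all $n\ge0$ and all $z\notin K$ with $|z|\le R$,
\[
\max_{x\in K}|r_n(x;z)|\le\frac{C}{|Q(z)|}\,\ex^{-ng(z)}\le\frac{C'}{|Q(z)|}\,E_{n+n_0}(z).
\]
Consequently, if
\begin{equation}\label{eq:spectral}
\|p(\bA)\|\le\kappa_{\bA}\max_K|p|\quad\text{for all polynomials }p,
\end{equation}
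then $\|\bb-(\bA-z\bI)\bx_n\|\le C\kappa_{\bA}|Q(z)|^{-1}\ex^{-ng(z)}\|\bb\|$.
\end{theorem}

\begin{proof}
By \eqref{eq:disc} and \eqref{eq:fbounds}, the polynomials $p_n,q_n$ are bounded uniformly in $n$ on $\partial K$, and hence on $K$. The first inequality now follows from \eqref{eq:h}, and the second from \eqref{eq:BW}.
\end{proof}

The bound holds on all of $K$, including endpoints and corners. Its constant stays bounded when $z$ approaches any other point of $\partial K$.

\subsection{Matrix functions}
\begin{corollary}
Let $K$ be admissible, let $\bA$ satisfy \eqref{eq:spectral}, and let $f$ be analytic in a neighborhood of $\{g\le t\}$, where $t>0$. With $\Gamma=\{g=t\}$ positively oriented, put
\[
f_n(x)=-\frac1{2\pi\im}\int_\Gamma f(z)\phi_n(x;z)\,\df z.
\]
Then $\|f(\bA)-f_n(\bA)\|\le C\kappa_{\bA}\ex^{-nt}\max_\Gamma|f|$, where $C$ is independent of $f$, $\bA$ and $n$.
\end{corollary}

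\begin{proof}
By Cauchy's formula, $f(x)-f_n(x)=-\frac1{2\pi\im}\int_\Gamma f(z)r_n(x;z)(x-z)^{-1}\df z$. Theorem~\ref{t:iter} bounds this on $K$, and \eqref{eq:spectral} extends to functions analytic near $K$ by Runge's theorem.
\end{proof}

By \eqref{eq:series}, the vector $f_n(\bA)\bb$ is computed by Algorithm~\ref{alg} with $\phi_0$ and $S_n$ replaced by their integrals against $-f/2\pi\im$.

\subsection{Complexity}
Given the scalar coefficients, $n$ steps take $n+n_0$ products with $\bA$, $O(n+n_0)$ vector updates and no inner products. The number of stored vectors is independent of $n$ and of $K$. Each further shift or function requires one more vector and no further products.

\section{Obstructions}\label{s:converse}

Call $x_0\in\partial K$ a \emph{smooth point} if, near $x_0$, the set $\partial K$ is an open arc with a H\"older continuous tangent.

\begin{theorem}\label{t:converse}
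Let $K$ be a finite union of disjoint Jordan arcs and closed Jordan domains. Suppose that $K$ has an Akhiezer recurrence, with any number $m$ of vectors and with polynomial $Q$.
\begin{enumerate}
\item[(a)] Near every smooth point at which $Q\ne0$, the set $\partial K$ is an analytic arc.
\item[(b)] If one of the arcs has a smooth point, then $m\ge2$.
\item[(c)] If one of the domains has a smooth boundary point, then it contains no circular sector of opening greater than $\pi$ with vertex on its boundary.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{t:exist}, this gives two characterizations.

\begin{corollary}
\begin{enumerate}
\item[(i)] A finite disjoint union of analytic arcs and piecewise analytic Jordan domains has an Akhiezer recurrence if and only if it has no reentrant corner. The least number of vectors is then two if there is an arc, and one otherwise.
\item[(ii)] A finite disjoint union of Jordan domains whose boundary points are all smooth has an Akhiezer recurrence with constant $Q$ if and only if the boundary curves are analytic.
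\end{enumerate}
\end{corollary}

The proof recovers a harmonic continuation of $g$ from the exterior powers $\wedge^jT_{n,k}$. Recall that $\|\wedge^jT\|$ is the product of the $j$ largest singular values of $T$.

\subsection{Reduction to a recurrent sequence}
We call $T=T_{n,k}$ a \emph{word} of length $|T|=n-k$. Since $\operatorname{rank}C_n\le1$, every minor of $M_n$ has degree at most one, so $\deg\wedge^jT\le|T|$. Put $W=(\ex^{g\deg Q}/|Q|)^m$. By \eqref{eq:stable} and \eqref{eq:BW}, we have $W\ge1$ and
\begin{equation}\label{eq:upper}
\|\wedge^jT(z)\|\le W(z)\ex^{|T|g(z)},\qquad z\in\C,\quad1\le j\le m.
\end{equation}
With \eqref{eq:growth} and $T_{n,0}=T_{n,k}T_{k,0}$, this yields
\begin{equation}\label{eq:allwords}
\|T(z_0)\|\ge c\,\ex^{|T|g(z_0)}\quad\text{for every word }T.
\end{equation}

By \eqref{eq:stable}, the pairs $(B_n,C_n)$ lie in a compact set. The rank condition, \eqref{eq:upper} and \eqref{eq:allwords} are preserved under shifts of the sequence and termwise limits. By Birkhoff's theorem \cite[Chapter 1]{Furstenberg}, we may therefore assume that $(M_n)$ is \emph{uniformly recurrent}. This means that every finite block of it reappears, to any prescribed accuracy, with bounded gaps.

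\begin{lemma}\label{l:alt}
Let $z_1\in\C$ with $Q(z_1)\ne0$, and let $1\le j\le m$. Either
\begin{equation}\label{eq:lower}
\|\wedge^jT(z_1)\|\ge W(z_1)^{-1}\ex^{|T|g(z_1)}\quad\text{for every word }T,
\end{equation}
or $\|\wedge^jT(z)\|\le C\ex^{|T|(g(z)-c)}$ for every word and all $z$ near $z_1$.
\end{lemma}

\begin{proof}
The quantity $\|\wedge^jT(z)\|\ex^{-|T|g(z)}$ is submultiplicative. If one word violates \eqref{eq:lower}, then for some $\vartheta<1$ this quantity is at most $\vartheta/W(z)$ for all close copies of that word and all $z$ near $z_1$. Any word $T$ contains at least $c|T|-1$ disjoint close copies. By \eqref{eq:upper}, each copy together with the gap before it contributes a factor of at most $\vartheta$, and the last gap contributes at most $W(z)$.
\end{proof}

\begin{lemma}\label{l:J}
For $j=1$, \eqref{eq:lower} holds throughout $\C\setminus K$. Let $J$ be the largest $j$ with this property. If $J<m$, then in a neighborhood of $K$,
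\begin{equation}\label{eq:loss}
\|\wedge^{J+1}T(z)\|\le CW(z)\ex^{(1-c)|T|g(z)}\quad\text{for every word }T.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:lower} fails for some $j$ at a point of $\C\setminus K$. The function
\[
\log\|\wedge^jT\|-|T|g-\log W
\]
is subharmonic and nonpositive in $\Omega$. By Lemma~\ref{l:alt}, it is at most $C-c|T|$ on a fixed closed disc. It is therefore at most $C-c|T|\omega$ in $\Omega$, where $\omega>0$ is the harmonic measure of that disc. For $j=1$, this contradicts \eqref{eq:allwords}. For $j=J+1$, it gives \eqref{eq:loss}, because $\omega\ge cg$ near $K$ by the maximum principle.
\end{proof}

\subsection{The neutral part at a boundary point}
Fix $x_0\in\partial K$ with $Q(x_0)\neq0$. Let $d=d(x_0)$ be the largest $j$ for which \eqref{eq:lower} holds at $x_0$. By continuity, $d\ge J$. By \eqref{eq:upper} and Lemma~\ref{l:alt}, the singular values of $T(x_0)$ satisfy
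\begin{equation}\label{eq:sv}
W(x_0)\ge s_1\ge s_d\ge W(x_0)^{-2},\qquad s_{d+1}\le C\ex^{-c|T|},
\end{equation}
where the last bound is absent if $d=m$. In Appendix~\ref{a:split} we separate the $d$ neutral directions from the others and obtain the following.

\begin{lemma}\label{l:split}
There are an integer $\ell$, a disc $U$ about $x_0$, and analytic $d\times d$ matrices $N_n(z)$ on $U$ with $N_n(x_0)=I$ and $\|N_n-I\|\le1/5$, whose products $N_{n,k}=N_{n-1}\cdots N_k$ satisfy
\[
C^{-1}\|\wedge^jN_{n,k}(z)\|\le\|\wedge^jT_{n\ell,k\ell}(z)\|\le C\|\wedge^jN_{n,k}(z)\|,\qquad z\in U,\quad1\le j\le d.
\]
\end{lemma}

In particular, with $n'=\lfloor n/\ell\rfloor$,
\begin{equation}\label{eq:u}
\frac1n\log\|\wedge^dT_{n,0}(z)\|=\frac1{n'\ell}\log|\det N_{n',0}(z)|+O(1/n),\qquad z\in U.
\end{equation}
Here we compared $n$ with the neighboring multiples of $\ell$ by submultiplicativity. The first term on the right is harmonic and uniformly bounded. Hence every subsequence of \eqref{eq:u} has a further subsequence that converges locally uniformly to a harmonic function $u$. We call any such $u$ a \emph{limit exponent} at $x_0$. It satisfies $u(x_0)=0$. If $d=J$, then \eqref{eq:upper} and \eqref{eq:lower} give $u=g$ in $U\setminus K$.

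Now let $x_0$ be a smooth point and $\nu$ a unit normal pointing into $\Omega$. By the Kellogg--Warschawski theorem \cite[Chapter 3]{Pommerenke}, $g$ is $C^1$ up to the boundary from each side that lies in $\Omega$, with positive normal derivative. So as $r\downarrow0$,
\[
\frac{g(x_0+r\nu\xi)}r\to g_0(\xi):=\mu_+\max(\re\xi,0)+\mu_-\max(-\re\xi,0),
\]
where $\mu_+>0$. On the boundary of a domain $\mu_-=0$, and on an arc $\mu_->0$.

\begin{lemma}\label{l:trace}
At a smooth point $x_0$ with $Q(x_0)\neq0$, we have $d=J$ on the boundary of a domain and $d=J+1$ on an arc. In both cases, every limit exponent satisfies $\partial_\nu u(x_0)=\mu_+-\mu_-$.
\end{lemma}

\begin{proof}
We rescale twice to reach a problem with constant coefficients. The matrices $A_i=\nu N_i'(x_0)/\ell$ are bounded, and for fixed $\xi$,
\[
N_i\Big(x_0+\frac{\nu\xi}{n\ell}\Big)=I+\frac\xi nA_i+O(n^{-2}).
\]
Let $n$ run through the indices $n'$ that define $u$. After passing to a subsequence, the step functions $t\mapsto A_{\lfloor nt\rfloor}$ converge weak-$*$ on $[0,1]$ to some $A(t)$. By the Arzel\`a--Ascoli theorem and uniqueness for linear integral equations,
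\[
N_{\lfloor nt\rfloor,\lfloor nt'\rfloor}\Big(x_0+\frac{\nu\xi}{n\ell}\Big)\to Y(t,t';\xi),
\]
where $\partial_tY=\xi A(t)Y$ and $Y(t',t';\xi)=I$. If $t'$ is a Lebesgue point of $A$ and $\Lambda=A(t')$, then $Y(t'+h,t';\xi/h)\to\ex^{\xi\Lambda}$ as $h\downarrow0$.

The function $g_0$ is positively homogeneous, and the points of evaluation tend to $x_0$ in the first limit. So \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:loss} pass through both limits, with constants independent of $\xi\in\C$:
\begin{align}
\|\wedge^j\ex^{\xi\Lambda}\|&\le C\ex^{g_0(\xi)}&&\text{for }1\le j\le d,\label{eq:L1}\\
\|\ex^{\xi\Lambda}\|&\ge c\,\ex^{g_0(\xi)}&&\text{if }g_0(\xi)>0,\label{eq:L2}\\
\|\wedge^{J+1}\ex^{\xi\Lambda}\|&\le C\ex^{(1-c)g_0(\xi)}&&\text{if }d>J.\label{eq:L3}
\end{align}
Taking $\xi$ imaginary in \eqref{eq:L1} shows that $\Lambda$ has real eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. Letting $\xi\to+\infty$ in \eqref{eq:L1} and \eqref{eq:L2} gives $\lambda_1=\mu_+$ and, with $j=2$, shows that no other eigenvalue is positive. Now let $\xi\to-\infty$.

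On the boundary of a domain, we get $\lambda_d\ge0$. The eigenvalues are then $\mu_+,0,\ldots,0$. This is incompatible with \eqref{eq:L3}, so $d=J$.

On an arc, we get $\lambda_d=-\mu_-$, and no other eigenvalue is negative. The eigenvalues are then $\mu_+,0,\ldots,0,-\mu_-$. If $d\ge J+2$, the largest $J+1$ of them sum to $\mu_+$, contrary to \eqref{eq:L3}. If $d=J$, then $u=g$ on both sides of the arc, so the nonconstant harmonic function $u$ has a minimum at $x_0$, which is impossible. Hence $d=J+1$.

In both cases $\tr A(t)=\mu_+-\mu_-$ for almost every $t$. Differentiating the harmonic functions in \eqref{eq:u}, we find
\[
\partial_\nu u(x_0)=\lim\frac1n\sum_{i<n}\re\tr A_i=\int_0^1\re\tr A(t)\,\df t=\mu_+-\mu_-.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:converse}}
(a) On the boundary of a domain, $d=J$, so $u$ is a harmonic continuation of $g$ with nonzero gradient at $x_0$. Locally, $\partial K$ is the zero set of $u$, which is an analytic arc.

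On an arc, $d=J+1$ at all points near $x_0$. A limit exponent $u$ at $x_0$ is thus also a limit exponent at each of these points. Hence $u=0$ and $\partial_\nu u=\mu_+-\mu_-$ all along the arc near $x_0$. Consider the function that equals $g$ on the side into which $\nu$ points and $u-g$ on the other side. It vanishes on the arc, and its derivative in the direction $\nu$ is $\mu_+$ from both sides. It is therefore $C^1$, and hence harmonic, across the arc. Its gradient is nonzero, so the arc is analytic.

(b) Smooth points form an open subset of $\partial K$, so we can choose one on the arc with $Q\ne0$. There, $m\ge d=J+1\ge2$.

(c) Let $K_1$ be the domain and $x_0$ a smooth point of its boundary with $Q(x_0)\ne0$. The functions $n^{-1}\log\|\wedge^JT_{n,0}\|$ are subharmonic in $\C$, are locally uniformly bounded above, and converge to $g$ outside $K$. By \cite[Theorem 4.1.9]{Hormander}, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\Psi$. We have $\Psi=g$ outside $K$, and $\Psi\le g$ everywhere by \eqref{eq:upper}. Near $x_0$, $\Psi$ is a limit exponent, so it takes negative values in $K_1$. By the maximum principle, $\Psi<0$ throughout the interior of $K_1$.

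Such a continuation of $g$ is impossible at an inward corner, a fact that also underlies \cite{SS}. Suppose that $K_1$ contains a sector of opening $\theta\in(\pi,2\pi)$ with vertex $v\in\partial K_1$. We compare with harmonic measure in this sector and in the complementary one. On the circle $|z-v|=r$, for small $r$, this gives $\Psi\le-cr^{\pi/\theta}$ in the middle third of the sector and
\[
\Psi\le g\le Cr^{\pi/(2\pi-\theta)}
\]
everywhere. Since $\pi/\theta<1<\pi/(2\pi-\theta)$, the mean of $\Psi$ over a small circle is negative, and so $\Psi(v)<0$. But $v$ is a limit of points outside $K$, so upper semicontinuity gives $\Psi(v)\ge0$. This is a contradiction.\qed

\section{Examples and applications}\label{s:examples}

Suppose first that $K$ is one analytic arc from $-1$ to $1$. Then $\cR$ is the $w$-sphere with $x=(w+w^{-1})/2$, and the arc lifts to a closed curve of capacity $\rho$. Let $w_k$ be the nodes in this coordinate. Up to constant factors, $f_{n,1}=\rho^{-n}\prod_{k<n}(w-w_k)$ and $f_{n,2}=f_{n,1}/w$. With this scaling,
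\[
M_n(x)=\frac1\rho\left[\begin{pmatrix}2x&-1\\1&0\end{pmatrix}-w_nI\right].
\]
So scalar shifts of the Chebyshev transfer matrix adapt the Chebyshev iteration to any analytic arc.

Next, let $K$ be a union of disjoint ellipses, the situation considered in \cite[Section 7]{BT}. The Akhiezer iteration on a union of intervals $\Sigma$, with Green's function $g_\Sigma$, has worst-case convergence factor $\exp(t-g_\Sigma(z))$ on $K$, where $t=\max_Kg_\Sigma$. The function $g_\Sigma-t-g$ is subharmonic and nonpositive in $\Omega$. So this factor is strictly larger than $\ex^{-g(z)}$ unless $K=\{g_\Sigma\le t\}$, and the same argument applies to any $K$. Theorem~\ref{t:iter} attains $\ex^{-g(z)}$ for every configuration of disjoint ellipses, with constant $Q$ and with $M_n(x)=(x-\alpha_n)/\operatorname{cap}K$.

Finally, let $K$ be a convex polygon or a half-disc that contains the numerical range of $\bA$ and not the origin. By \cite{CP}, \eqref{eq:spectral} holds with $\kappa_{\bA}=1+\sqrt2$, however nonnormal $\bA$ is. A recurrence for a single vector then matches the Faber polynomial bound for GMRES \cite{Beckermann} at every step, up to a constant that depends only on $K$.

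\section{Discussion and open questions}\label{s:discuss}

Theorem~\ref{t:converse} uses the stability condition \eqref{eq:stable} for all starting steps $k$. It does not exclude a short recurrence that is optimal from its initial vectors but amplifies later perturbations by an unbounded factor. We do not know whether one exists on a nonconvex polygon. Our characterization also leaves open cusps, arcs with corners, and points where two different analytic arcs join with a common tangent.

The constants in Theorem~\ref{t:iter} depend on $K$, and for two or more arcs they come in part from the compactness argument in Lemma~\ref{l:theta}. Explicit estimates would be valuable. We have also not analyzed the cost of computing the scalar coefficients or tested the method numerically. With at most one arc, the coefficients are explicit once $g$ and its continuation are known. With more arcs, the Riemann--Hilbert methods used in \cite{BT} are a natural candidate.

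\appendix

\section{A sequence with bounded quadrature error}

Let $v_k$ be the binary van der Corput sequence, which is used to order Richardson parameters in \cite{FR}. We fold it by setting $\tau_k=2\dist(v_k,\Z)\in[0,1]$.

\begin{lemma}\label{l:quad}
If $\varphi$ is continuous on $[0,1]$ and $C^2$ in $(0,1)$, then for all $n$,
\[
\Big|\sum_{k<n}\varphi(\tau_k)-n\int_0^1\varphi\Big|\le C\Big(\max|\varphi|+\int_0^1t(1-t)|\varphi''(t)|\,\df t\Big).
\]
\end{lemma}

\begin{proof}
We first show that the error for $\varphi(t)=(a-t)_+$ is $O(a)$ when $0<a\le1$. As a function of $v\in\mathbb R/\Z$, this is a hat of height $a$ on an interval of length $a$. Its $k$th Fourier coefficient is $O(k^{-2})$, uniformly in $a$. Choose $j$ with $2^{-j}\le a<2^{1-j}$.

The binary expansion of $n$ splits $v_0,\ldots,v_{n-1}$ into translates of the lattices $2^{-i}\Z/\Z$ with distinct $i\ge j$, and a remainder contained in a translate of $2^{-j}\Z/\Z$. Each full lattice contributes an error of at most $C2^i\sum_{k\ne0}(k2^i)^{-2}=O(2^{-i})$. The remainder has at most three points under the hat, so it contributes at most $3a+2^ja^2/2$. The total is $O(a)$. The same argument applies to $(t-1+a)_+$, and the case $a=1$ covers linear functions.

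A general $\varphi$ equals its linear interpolant at $0$ and $1$ minus $\int_0^1k(t,a)\varphi''(a)\,\df a$, where
\[
k(t,a)=a(1-t)-(a-t)_+=(1-a)t-(t-a)_+.
\]
By the first part, the error for $k(\cdot,a)$ is $O(\min(a,1-a))$. Integrating in $a$ proves the lemma.
\end{proof}

\section{Separating the neutral directions}\label{a:split}

That a uniform gap in the singular values produces an invariant splitting is a known principle \cite{BG}. We give a proof because our matrices may be singular and we need analytic dependence on $z$.

\begin{proof}[Proof of Lemma~\ref{l:split}]
We begin at $z=x_0$ and write $W=W(x_0)$. Let $\mathcal S_{n,k}$ be the span of the last $m-d$ right singular vectors of $T_{n,k}$. By \eqref{eq:sv}, a unit vector $v\in\mathcal S_{n,k}$ satisfies $\|T_{n',k}v\|\le C\ex^{-c(n-k)}$ for all $n'\ge n$. It is therefore within $C\ex^{-c(n-k)}$ of $\mathcal S_{n',k}$. So $\mathcal S_{n,k}$ converges exponentially fast to a subspace $\mathcal S_k$, and
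\[
\|T_{n,k}v\|\le C\ex^{-c(n-k)}\|v\|\quad(v\in\mathcal S_k),\qquad
\liminf_{n\to\infty}\|T_{n,k}v\|\ge W^{-2}\|v\|\quad(v\perp\mathcal S_k).
\]
Thus $\mathcal S_k$ consists exactly of the vectors whose images tend to zero, and $M_k\mathcal S_k\subset\mathcal S_{k+1}$.

For $v\perp\mathcal S_0$ and $w\in\mathcal S_k$, applying $T_{n,k}$ and letting $n\to\infty$ gives $\|T_{k,0}v+w\|\ge W^{-3}\|v\|$. As a basis at step $k$, take the image under $T_{k,0}$ of an orthonormal basis of $\mathcal S_0^\perp$, followed by an orthonormal basis of $\mathcal S_k$. These basis matrices and their inverses are uniformly bounded. In these bases, for a large fixed $\ell$ and all $z$ in a small disc $U$,
\[
T_{(n+1)\ell,n\ell}(z)=\begin{pmatrix}I&0\\0&R_n\end{pmatrix}+\begin{pmatrix}e^{11}_n(z)&e^{12}_n(z)\\e^{21}_n(z)&e^{22}_n(z)\end{pmatrix},
\qquad\|R_n\|\le\tfrac14,\quad\|e^{ij}_n\|\le\tfrac1{10},
\]
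where the $e_n^{ij}$ are analytic and vanish at $x_0$. Define $\Xi_0=0$ and
\[
N_n=I+e^{11}_n+e^{12}_n\Xi_n,\qquad\Xi_{n+1}=\big(e^{21}_n+(R_n+e^{22}_n)\Xi_n\big)N_n^{-1}.
\]
By induction, $\|\Xi_n\|\le1$ and $\|N_n-I\|\le1/5$. The changes of basis $\left(\begin{smallmatrix}I&0\\\Xi_n&I\end{smallmatrix}\right)$ make each block step upper triangular. Its diagonal blocks are $N_n$ and $R_n'=R_n+e_n^{22}-\Xi_{n+1}e_n^{12}$, with $\|R_n'\|\le9/20$, and its remaining block is $e_n^{12}$. That block is removed by the further changes of basis $\left(\begin{smallmatrix}I&\Upsilon_n\\0&I\end{smallmatrix}\right)$, where
\[
\Upsilon_n=-\sum_{i\ge n}N_{i+1,n}^{-1}\,e_i^{12}\,R'_{i,n},\qquad R'_{i,n}=R'_{i-1}\cdots R'_n .
\]
The series converges geometrically, uniformly in $n$ and $z$.

Hence $T_{n\ell,k\ell}$ equals $\diag(N_{n,k},R'_{n,k})$ up to uniformly bounded factors with uniformly bounded inverses. Every singular value of $N_{n,k}$ is at least $(4/5)^{n-k}\ge\|R'_{n,k}\|$. So the $d$ largest singular values of the block diagonal matrix are those of $N_{n,k}$, and the lemma follows.
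\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} C.~Ballew and T.~Trogdon. The Akhiezer iteration. arXiv:2312.02384, 2023.

\bibitem{BTW} C.~Ballew, T.~Trogdon, and H.~Wilber. The Akhiezer iteration and inverse-free solvers for Sylvester matrix equations. arXiv:2503.17496, 2025.

\bibitem{BY} L.~Baratchart and M.~Yattselev. Convergent interpolation to Cauchy integrals over analytic arcs. \emph{Found. Comput. Math.}, 9:675--715, 2009.

\bibitem{Beck} J.~Beck. The modulus of polynomials with zeros on the unit circle: a problem of Erd\H{o}s. \emph{Ann. of Math.}, 134:609--651, 1991.

\bibitem{Beckermann} B.~Beckermann. Image num\'erique, GMRES et polyn\^omes de Faber. \emph{C. R. Math. Acad. Sci. Paris}, 340:855--860, 2005.

\bibitem{BG} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.}, 263:221--231, 2009.

\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

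\bibitem{Eiermann} M.~Eiermann. On semiiterative methods generated by Faber polynomials. \emph{Numer. Math.}, 56:139--156, 1989.

\bibitem{ELR} A.~Eremenko, E.~Lundberg, and K.~Ramachandran. Electrostatic skeletons. \emph{Ann. Acad. Sci. Fenn. Math.}, 40:397--401, 2015.

\bibitem{FM} V.~Faber and T.~Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 21:352--362, 1984.

\bibitem{FK} H.~M. Farkas and I.~Kra. \emph{Riemann Surfaces}. Springer, second edition, 1992.

\bibitem{FR} B.~Fischer and L.~Reichel. A stable Richardson iteration method for complex linear systems. \emph{Numer. Math.}, 54:225--242, 1988.

\bibitem{Furstenberg} H.~Furstenberg. \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press, 1981.

\bibitem{Gutknecht} M.~H. Gutknecht. Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations. \emph{Numer. Math.}, 56:179--213, 1989.

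\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{Lehman} R.~S. Lehman. Development of the mapping function at an analytic corner. \emph{Pacific J. Math.}, 7:1437--1449, 1957.

\bibitem{LT} E.~Lundberg and V.~Totik. Lemniscate growth. \emph{Anal. Math. Phys.}, 3:45--62, 2013.

\bibitem{Manteuffel} T.~A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. \emph{Numer. Math.}, 28:307--327, 1977.

\bibitem{vMM} P.~van Moerbeke and D.~Mumford. The spectrum of difference operators and algebraic curves. \emph{Acta Math.}, 143:93--154, 1979.

\bibitem{OS} G.~Opfer and G.~Schober. Richardson's iteration for nonsymmetric matrices. \emph{Linear Algebra Appl.}, 58:343--361, 1984.

\bibitem{Pommerenke} Ch.~Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem{PS} M.~Putinar and N.~Stylianopoulos. Finite-term relations for planar orthogonal polynomials. \emph{Complex Anal. Oper. Theory}, 1:447--456, 2007.

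\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Reichel} L.~Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra Appl.}, 154--156:389--414, 1991.

\bibitem{Saad} Y.~Saad. Iterative solution of indefinite symmetric linear systems by methods using orthogonal polynomials over two disjoint intervals. \emph{SIAM J. Numer. Anal.}, 20:784--811, 1983.

\bibitem{SS} E.~B. Saff and N.~Stylianopoulos. On the zeros of asymptotically extremal polynomial sequences in the plane. \emph{J. Approx. Theory}, 191:118--127, 2015.

\bibitem{SL} O.~S\`ete and J.~Liesen. Properties and examples of Faber--Walsh polynomials. \emph{Comput. Methods Funct. Theory}, 17:151--177, 2017.

\bibitem{Wagner} G.~Wagner. On a problem of Erd\H{o}s in Diophantine approximation. \emph{Bull. London Math. Soc.}, 12:81--88, 1980.

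\bibitem{Walsh} J.~L. Walsh. A generalization of Faber's polynomials. \emph{Math. Ann.}, 136:23--33, 1958.

\bibitem{Widom} H.~Widom. Extremal polynomials associated with a system of curves in the complex plane. \emph{Adv. Math.}, 3:127--232, 1969.

\bibitem{Yarotsky} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

\bibitem{Yattselev} M.~Yattselev. Symmetric contours and convergent interpolation. \emph{J. Approx. Theory}, 225:76--105, 2018.

\end{thebibliography}
\end{document}
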